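# Statistical and Computational Trade-offs over All Inferential Models: Mean-Field Collapse and the Optimality of Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference is usually made more accurate by enlarging the inferential model, or variational family. We ask how much accuracy *any* inferential model of a given size can deliver. We study regression on Gaussian covariates with sample size proportional to the dimension $d$. For every smooth likelihood and every product prior, log-concave or not, no family described by $o(d^2)$ bits improves on mean-field inference at leading order. For Gaussian priors we find the exchange rate: $pd$ bits buy at most $O(p\log(ed/p))$ nats of KL divergence. The logarithm disappears for log-concave likelihoods, and under strict log-concavity rank-$p$ Gaussians attain the resulting rate. On the frequentist side, small families inherit the marginals of mean-field inference, and in linear regression its undercoverage. For linear regression we also compute the whole trade-off curve. At each of a sequence of budgets indexed by $p$, the unique optimum over all distributions is a Gaussian whose covariance is isotropic plus a matrix of rank $\min(p,d)$.

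## 1 Introduction

Every use of variational inference begins with a choice of inferential model. The mean-field family is cheap but ignores posterior dependence. A full covariance matrix captures dependence at a cost quadratic in the dimension. Low-rank corrections, sparse factors, mixtures and normalizing flows all aim at a useful compromise between the two.

Bhatia, Kuang, Ma and Wang (2022) posed this choice as a statistical and computational trade-off. For Gaussian families with diagonal plus rank-$p$ precision, they bounded the Bayesian and frequentist errors of a stochastic optimization algorithm, and selected $p$ by balancing these bounds. Upper bounds for one family cannot tell whether the trade-off is intrinsic. Could a better designed family of the same size do much better? Can any family of subquadratic size repair mean-field uncertainty estimates? Which family is best for a given budget? We answer these questions for high-dimensional regression.

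### 1.1 Main ideas

We observe $n\asymp d$ responses with independent Gaussian covariates and approximate the posterior $\pi$ of $\theta\in\mathbb R^d$. An inferential model is an arbitrary finite set $\mathcal Q$ of distributions, fixed before seeing the data. It has *budget $p$* if $|\mathcal Q|\le e^{pd}$. Up to numerical precision, this is the size of a rank-$p$ Gaussian family. Let $\hat q$ minimize $\mathrm{KL}(q\|\pi)$ over $\mathcal Q$, and let $q^{\rm MF}$ minimize it over product measures.

**Informal version of Theorem 1.** For any smooth likelihood and any sub-Gaussian product prior,
$$
\mathrm{KL}(\hat q\|\pi)\ \ge\ \underbrace{\mathrm{KL}(q^{\rm MF}\|\pi)}_{\text{Mean-field error}}-\underbrace{C\,d\,(p/d)^{1/5}}_{\text{Largest possible gain}} .
$$
In this regime the mean-field error is typically of order $d$, so a budget $p=o(d)$ removes a vanishing fraction of it.

**Informal version of Theorem 2.** With a Gaussian prior, the gain over isotropic Gaussians is $O(p\log(ed/p))$. For strictly log-concave likelihoods and $p\gtrsim\log d$, the best gain is $\Theta(p)$, and low-rank Gaussians attain it.

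**Informal version of Theorem 3.** Suppose that the posterior is strongly log-concave, $p=o(d)$, and $\mathcal Q$ fits at least as well as mean-field. Then $\hat q$ and $q^{\rm MF}$ have asymptotically the same marginals. In linear regression with $n=2d$, nominal 95% intervals from every such model have average coverage tending to about 83%.

**Informal version of Theorem 4.** In linear regression, the optimal way to spend an information budget is to draw $p$ centered posterior samples $\zeta_k$ and report a Gaussian with covariance
$$
\frac{1}{n+p}\Big(\underbrace{d\,I_d}_{\text{Isotropic}}+\underbrace{\textstyle\sum_{k=1}^p\zeta_k\zeta_k^\top}_{\text{Rank at most }p}\Big).
$$

The key observation is that selecting a member of a small family reveals little about the design matrix. Average the log-likelihood over all designs compatible with the selection. The result depends, approximately, only on $O(p)$ linear functions of $\theta$ and on $|\theta|$. Mean-field inference is accurate for this averaged likelihood, even when it is inaccurate for the actual one.

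**Related work.** Since Bhatia et al. (2022), the optimization cost of particular families has been analyzed by Ko et al. (2024) and Kim et al. (2025). Park et al. (2026) prove oracle lower bounds for Gaussian variational inference on worst-case targets. We instead let the family be arbitrary and the data be typical.

Mean-field inference in regression is accurate at leading order when $n\gg d$ (Mukherjee and Sen, 2022), and higher-order Laplace approximations are available when $d/n\to0$ (Katsevich and Katsevich, 2026). Mean-field inference fails in the proportional regime (Qiu, 2023), where the TAP correction can restore accurate marginals (Celentano et al., 2023). Jaakkola and Jordan (1998) showed that mixing $N$ mean-field components gains at most $\log N$ nats. Our bounds need no mixture structure, and they cover compactly described mixtures with infinitely many components.

The size of posterior summaries has been studied in fixed dimension (Hayashi and Tan, 2018), for coresets (Campbell, 2024), and through quantization of the random posterior (Bansal et al., 2026). Dexter et al. (2024) give worst-case space lower bounds for the logistic loss.

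Our proofs borrow several ideas. Decomposing a measure into near-product pieces at a small entropy cost comes from the theory of nonlinear large deviations (Chatterjee and Dembo, 2016; Austin, 2019; Eldan, 2020). The entropy increment in Proposition 1 is modeled on regularity lemmas (Tao, 2006). The log-concave case of Theorem 2(a) uses the log-Sobolev and Poincaré argument of Lacker et al. (2024). Theorem 4 is an instance of Shannon's lower bound, studied for the scalar analogue of our loss by Buzo et al. (1986). Covariances that blend a fixed matrix with an ensemble are used in data assimilation (Hamill and Snyder, 2000). The new ingredients are the structure of the averaged likelihood and the optimality statements themselves.

**This paper.** Section 2 defines the budget and reduces the problem to an averaged likelihood, which Section 3 analyzes. Section 4 derives the Bayesian and frequentist trade-offs. Section 5 solves linear regression exactly. All remaining proofs are in the supplementary materials.

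## 2 Variational Inference under a Size Budget

**The statistical model.** The design $X\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1/d)$ entries and rows $x_i$. Fix $\theta^*\in\mathbb R^d$. The response vector $y$ is conditionally independent of $X$ given $X\theta^*$ and is otherwise arbitrary, so misspecification is allowed. The prior $\pi_0$ is a product of $d$ measures, each a probability measure or Lebesgue measure. Define
$$
\Phi(t)=\sum_{i=1}^n f(t_i,y_i),\qquad F(\theta)=\Phi(X\theta),\qquad \mathcal L(q)=\mathbb E_qF-\mathrm{KL}(q\|\pi_0).
$$
The posterior is $\pi=e^F\pi_0/\mathcal Z$, and $\mathcal L$ is the evidence lower bound (ELBO). Since $\mathrm{KL}(q\|\pi)=\log\mathcal Z-\mathcal L(q)$, a gain in ELBO is the same as a reduction in KL error. All distributions $q$ have finite second moments.

We assume throughout that $n\le Kd$, that $f(\cdot,y)$ is $C^2$, and that
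$$
f\le0,\qquad |f''|\le L,
$$
where primes refer to the first argument. This covers linear, logistic, probit and Student-$t$ regression. Priors may be sparse, discrete or multimodal. We work on the event
$$
\mathcal G=\Big\{\|X\|\le K,\ \ \sum_i|f(0,y_i)|\le Kd\Big\}.
$$
In these examples, with a well-specified model and $|\theta^*|^2=O(d)$, we have $\Pr(\mathcal G)\to1$ for large $K$.

Unless stated otherwise, constants $c,C$ depend only on $K$ and $L$. The norm $\|\cdot\|$ is the operator norm, and the variance of a vector is the trace of its covariance. In Sections 2–4 we take $1\le p\le d$, and *with high probability* means outside an event of probability at most $\Pr(\mathcal G^c)+e^{-pd}$.

**What the budget covers.** A family with $N$ parameters of $w$ bits each has budget $O(Nw/d)$, whatever the map from parameters to distributions. That map may even depend on $\theta^*$. If a member consults stored data to define its density, those data count as parameters.

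The budget also covers computation. Suppose an adaptive algorithm sees the data only through $\Pi$ evaluations of $(F,\nabla F)$, with $w$ bits per returned number. Given its random seed, it has at most $2^{\Pi(d+1)w}$ possible outputs. These form a model of budget $O(\Pi w)$.

**Reduction to an averaged likelihood.** Fix values of $(y,X\theta^*)$ with $\sum_i|f(0,y_i)|\le Kd$, and let $\gamma$ be the conditional law of $X$. Call a law $\nu$ *admissible* if it is supported on $\{\|X\|\le K\}$ and $\mathrm{KL}(\nu\|\gamma)\le2pd$. Write
$$
\bar F=\mathbb E_\nu F,\qquad \bar{\mathcal L}(q)=\mathbb E_\nu\mathcal L(q).
$$

**Lemma 1.** *Let $\mathcal Q$ have budget $p$. For each $q\in\mathcal Q$, let $\Lambda_q$ be a function of the data and $b_q$ a constant. Suppose that $\bar{\mathcal L}(q)\le\mathbb E_\nu\Lambda_q+b_q$ for all $q$, all such $(y,X\theta^*)$, and all admissible $\nu$. Then, with high probability, $\mathcal L(q)\le\Lambda_q+b_q$ for all $q\in\mathcal Q$.*

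*Proof.* Let $\mathcal B=\{\|X\|\le K,\ \mathcal L(q)>\Lambda_q+b_q\}$. If $\gamma(\mathcal B)>e^{-2pd}$, then $\gamma(\cdot\mid\mathcal B)$ is admissible and violates the hypothesis. Hence $\gamma(\mathcal B)\le e^{-2pd}$. Take a union bound over $\mathcal Q$ and integrate over $(y,X\theta^*)$. ∎

## 3 Analysis of the Averaged Likelihood

Fix an admissible $\nu$. For a subspace $S\ni\theta^*$, let $P_S$ and $P_S^\perp$ be the projections onto $S$ and its complement. Set
$$
X^S=XP_S+\tilde XP_S^\perp,
$$
where $X\sim\nu$ and $\tilde X$ is an independent Gaussian design. Define $G(\theta)=\mathbb E\,\Phi(X^S\theta)$. Then
$$
G(\theta)=g\big(P_S\theta,\,|P_S^\perp\theta|\big),\qquad g(u,\rho)=\mathbb E\,\Phi(Xu+\rho Z),
$$
with $Z\sim\mathcal N(0,I_n/d)$ independent of $X$.

**Proposition 1 (Low-dimensional structure).** *For every $\delta\in(0,1]$ there is a subspace $S\ni\theta^*$ of dimension $k\le5p/\delta^2$ such that $R=\bar F-G$ satisfies*
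$$
|R(\theta)|\le C\delta\,(d+|\theta|^2)\qquad\text{for all }\theta. \tag{1}
$$
*If also $|f'''|\le L$, then for all $\theta,w\in\mathbb R^d$,*
$$
|w^\top\nabla^2R(\theta)w|\le C\delta\big(1+|\theta|/\sqrt d\big)|w|^2+C\,|P_Sw|\,|w|. \tag{2}
$$

**Proposition 2 (Nearly isotropic curvature).** *Assume $|f'''|\le L$, and let $\Psi$ be $\bar F$ or $G$. There is a $(C/\sqrt d)$-Lipschitz function $\chi$ with*
$$
\|\nabla^2\Psi(\theta)-\chi(\theta)I_d\|_F^2\le Cp\qquad\text{for all }\theta. \tag{3}
$$
*Consequently, for $\theta\sim\mathcal N(\mu,vI_d)$ and $\chi_\Psi=\mathbb E\operatorname{tr}\nabla^2\Psi(\theta)/d$,*
$$
\operatorname{Var}\big(\nabla\Psi(\theta)-\chi_\Psi\,\theta\big)\le Cv(p+v). \tag{4}
$$

The proofs are in Appendix A. For comparison, in linear or logistic regression with $n\asymp d$, the actual Hessian $\nabla^2F$ is typically at squared Frobenius distance of order $d$ from every multiple of the identity. After averaging, only $O(p)$ of this anisotropy remains.

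## 4 Statistical and Computational Trade-offs over All Inferential Models

### 4.1 Bayesian posterior inference error

**Theorem 1 (Mean-field collapse).** *Let $\mathcal Q$ have budget $p$. With high probability, for every $q\in\mathcal Q$ there is a countable mixture $\sum_\tau w_\tau\tilde q_\tau$ of product measures that has the same one-dimensional marginals as $q$ and satisfies*
$$
\mathcal L(q)\le\sum_\tau w_\tau\,\mathcal L(\tilde q_\tau)+C\,(p/d)^{1/5}\big(d+\mathbb E_q|\theta|^2\big). \tag{5}
$$
*If each prior factor is a probability measure with $\int e^{t^2/K}\,d\pi_{0,j}(t)\le K$, then*
$$
\max_{q\in\mathcal Q}\mathcal L(q)\le\sup_{q\ \mathrm{product}}\mathcal L(q)+C\,d\,(p/d)^{1/5}. \tag{6}
$$

The proof is in Appendix B. It conditions $q$ on the few statistics that determine $G$, and then replaces each conditional law by the product of its marginals.

For a Gaussian prior we can find the correct order of the gain. Let $\mathcal Q_p$ be the family of Gaussians whose precision is a positive multiple of $I_d$ plus a positive semidefinite matrix of rank at most $p$. This is the family analyzed by Bhatia et al. (2022). Put $\mathcal L_0=\max_{q\in\mathcal Q_0}\mathcal L(q)$.

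**Theorem 2 (The exchange rate).** *Let $\pi_0=\mathcal N(0,I_d)$ and $|f'''|\le L$.*

*(a) If $\mathcal Q$ has budget $p$, then with high probability*
$$
\max_{q\in\mathcal Q}\mathcal L(q)\le\mathcal L_0+Cp\log(ed/p).
$$
*If $f(\cdot,y)$ is concave, the last term can be replaced by $Cp$.*

*(b) Suppose that $n/d\to\alpha>0$ and $f''(t,y)\le-\kappa(t)$ for a continuous function $\kappa>0$. For each integer $1\le p\le d/2$ there is a fixed $\mathcal Q\subset\mathcal Q_p$ with $\log|\mathcal Q|\le Cd(p+\log d)$ such that*
$$
\max_{q\in\mathcal Q}\mathcal L(q)\ge\mathcal L_0+cp
$$
*with probability at least $\Pr(\mathcal G)-o(1)$. Here the constants also depend on $\alpha$ and $\kappa$.*

The proof is in Appendix C. In the nonconcave case, (2) shows that after conditioning, the remaining curvature is too weak to offset the entropy lost by leaving the Gaussian family.

**Implications for inferential model selection.** Consider logistic regression with a Gaussian prior, where both parts apply. Part (b) with $p=\lfloor d/2\rfloor$ gives $\log\mathcal Z\ge\mathcal L_0+cd$. By part (a), every model with $\log|\mathcal Q|\le c'd^2$, for a small constant $c'$, then has KL error at least $cd/2$.

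Each nat gained over $\mathcal Q_0$, beyond a constant, costs $\Omega(d)$ bits of description and $\Omega(1/w)$ gradient evaluations. Low-rank Gaussians pay this price in bits up to a constant factor once $p\ge\log d$. No flow, mixture or sparse structure has a better order of return.

### 4.2 Frequentist uncertainty quantification error

A large joint KL error does not by itself rule out accurate marginals. Theorem 1 controls the marginals too.

We say that a sequence of models is *small and competitive* if $\log|\mathcal Q|=o(d^2)$ and $\mathcal L(\hat q)\ge\mathcal L(q^{\rm MF})-o_P(d)$. By the *linear model* we mean
$$
y=X\theta^*+\mathcal N(0,I_n),\qquad f(t,y)=-(y-t)^2/2,
$$
with a flat prior, $n\ge d$ and $|\theta^*|^2=O(d)$. Its posterior is $\mathcal N(\hat\theta,\Omega^{-1})$, where $\hat\theta$ is the least squares estimator and $\Omega=X^\top X$.

Fix $z>0$ and let $Z_0\sim\mathcal N(0,1)$. For each marginal of a data-dependent $q$, form the equal-tailed interval of nominal level $\Pr(|Z_0|\le z)$. The *average coverage* of $q$ is the probability that the $j$th interval contains $\theta_j^*$, averaged over $j$.

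**Theorem 3.** *Let the models be small and competitive.*

*(a) Suppose that, with probability tending to one, $\mathcal G$ holds and $\pi$ is $\kappa_0$-strongly log-concave for a fixed $\kappa_0>0$. Suppose also that $\mathbb E_{q^{\rm MF}}|\theta|^2=O_P(d)$. Then*
$$
\frac1d\sum_{j=1}^dW_2^2\big(\hat q_j,q_j^{\rm MF}\big)\to0\quad\text{in probability}.
$$

*(b) In the linear model with $n/d\to\alpha>1$, the average coverage of $\hat q$ tends to*
$$
\Pr\big(|Z_0|\le z\sqrt{1-1/\alpha}\big).
$$

The proof is in Appendix D.

**Implications for inferential model selection.** In the linear model, a grid of $e^{O(d\log d)}$ product Gaussians is already competitive. Enlarging it in any way to size $e^{o(d^2)}$ leaves the limiting coverage unchanged, even with exact optimization. A method with few parameters and valid marginals must therefore do something other than maximize the ELBO over such a family. The TAP approach, for example, changes the objective.

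## 5 The Exact Trade-off for Gaussian Posteriors

The results so far place the entire trade-off at the scale of $d^2$ bits. In the linear model we can compute it.

A *rule* is any data-dependent, possibly randomized, choice of a distribution $q$. We charge it only the mutual information $\mathrm I(\Omega;\Sigma)$, where $\Sigma$ is the covariance of $q$. This is at most $\log|\mathcal Q|$ when $q\in\mathcal Q$. With $\psi$ the digamma function, define for $s\ge n$
$$
D(s)=\frac12\sum_{j=0}^{d-1}\Big[\log\frac s2-\psi\Big(\frac{s-j}2\Big)\Big],\qquad J(s)=-\int_n^s tD'(t)\,dt.
$$
For an integer $p\ge0$, let
$$
\Sigma_p=\frac{1}{n+p}\Big(dI_d+\sum_{k=1}^p\zeta_k\zeta_k^\top\Big),\qquad \zeta_k\mid X,y\ \overset{\rm iid}\sim\ \mathcal N(0,\Omega^{-1}).
$$

**Theorem 4.** *Consider the linear model.*

*(a) Let $p\ge0$ be an integer and $s=n+p$. Every rule satisfies*
$$
\mathrm I(\Omega;\Sigma)+s\,\mathbb E\,\mathrm{KL}(q\|\pi)\ge J(s)+sD(s). \tag{7}
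$$
*The rule $\mathcal N(\hat\theta,\Sigma_p)$ has information $J(s)$ and expected error $D(s)$. Every rule attaining equality has the form $\mathcal N(\hat\theta,\Sigma)$ with $(\Omega,\Sigma)$ distributed as $(\Omega,\Sigma_p)$.*

*(b) Let $n/d\to\alpha>1$ and $\beta>0$, and define $a>\alpha$ by*
$$
\beta=\frac12\int_\alpha^a\Big(t\log\frac t{t-1}-1\Big)dt.
$$
*Then*
$$
\frac1d\inf_{|\mathcal Q|\le e^{\beta d^2}}\mathbb E\min_{q\in\mathcal Q}\mathrm{KL}(q\|\pi)\ \to\ \varphi(a):=\frac12\Big[1+(a-1)\log\Big(1-\frac1a\Big)\Big].
$$

*(c) If moreover $(n+p)/d\to a$, the average coverage of $\mathcal N(\hat\theta,\Sigma_p)$ tends to $\Pr(|Z_0|\le z\sqrt{1-1/a})$.*

The proof is in Appendix E.

**Implications for inferential model selection.** Part (a) assumes neither Gaussianity nor low rank, and optimality at budget $J(n+p)$ forces both when $p<d$. The optimal correction is added to the covariance, and so is subtracted from the precision. Its directions are posterior draws. Leading eigenvectors, which are the natural choice at a fixed rank, are suboptimal at this information budget.

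The rule is also cheap to approximate. For $\alpha>1$, the spectrum of $\Omega$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. A polynomial of degree $O(\log d)$ in $\Omega$ then approximates $\Omega^{-1/2}$ to any inverse polynomial accuracy. Each product with $\Omega$ is a difference of gradients, so the $p$ draws take $O(p\log d)$ gradient evaluations.

## 6 Discussion

In proportional-dimension regression, the trade-off described by Bhatia et al. (2022) is intrinsic. Subquadratic inferential models do no better than mean-field at leading order. Low-rank Gaussians give the optimal order of improvement for strictly log-concave likelihoods with Gaussian priors, and they are exactly optimal in the linear model.

The results have several limits. The proofs use the rotation invariance of the Gaussian design. The budget counts bits, so the statements about gradient evaluations concern finite precision. We do not claim that the exponent $1/5$ in Theorem 1 is sharp. We also do not know the exact curve at quadratic budgets beyond the linear model.

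# Supplementary Materials

We use five standard facts (Talagrand, 1996; Villani, 2009; Boucheron et al., 2013).

- **(T)** $W_2^2(q,\mathcal N(\mu,vI))\le2v\,\mathrm{KL}(q\|\mathcal N(\mu,vI))$.
- **(P)** Under $\mathcal N(\mu,vI)$, a scalar or vector function $h$ satisfies $\operatorname{Var}h\le v\,\mathbb E\|\nabla h\|_F^2$.
- **(CP)** A convex 1-Lipschitz function of independent variables, each confined to an interval of length $\ell$, has variance at most $\ell^2$.
- **(LS)** If $\pi$ is 1-strongly log-concave, then $\mathrm{KL}(q\|\pi)\le\frac12\mathbb E_q|\nabla\log(q/\pi)|^2$.
- **(DC)** If $\pi$ is $\kappa_0$-strongly log-concave, then $\mathrm{KL}(\cdot\|\pi)$ is $\kappa_0$-strongly convex along $W_2$ geodesics.

The assumptions $f\le0$ and $|f''|\le L$ imply $(f')^2\le2L|f|$. Hence $|\nabla\Phi(t)|\le C(\sqrt d+|t|)$ for the values of $y$ fixed in Section 2. Also $\mathbb E\|X^S\|^2\le C$, so the Hessians of $\bar F$, $G$, $R$ and $g$ are bounded by $C$ in operator norm.

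## A Proofs for the averaged likelihood

For any law $\nu$ with $\mathrm{KL}(\nu\|\gamma)<\infty$, let $h(S)$ be the KL divergence between the laws of $XP_S$ under $\nu$ and under $\gamma$. It increases with $S$ and is at most $\mathrm{KL}(\nu\|\gamma)$.

**Lemma 2.** *If $\theta^*\in S\subset S'$, there is a coupling of $X\sim\nu$ with a copy $X'$ of $X^S$ such that $XP_S=X'P_S$ and*
$$
\mathbb E\|(X-X')P_{S'}\|_F^2\le\frac2d\big(h(S')-h(S)\big).
$$

*Proof.* Under $\gamma$, the restriction of $X$ to $S'\cap S^\perp$ is independent of $XP_S$ and has independent $\mathcal N(0,1/d)$ entries in an orthonormal basis. By the chain rule, $h(S')-h(S)$ is the expected KL divergence from this Gaussian of the restriction's conditional law under $\nu$, given $XP_S$. Apply (T) conditionally on $XP_S$. Complete both matrices on $(S')^\perp$ using their respective conditional laws. ∎

**Proof of Proposition 1.** Start with $S=\operatorname{span}(\theta^*)$. Whenever adding at most two dimensions increases $h$ by more than $\delta^2d$, add them. There are at most $2p/\delta^2$ such steps, so the final dimension is $k\le1+4p/\delta^2\le5p/\delta^2$.

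Given $\theta$ and $w$, apply Lemma 2 with $S'=S+\operatorname{span}(\theta,w)$. The stopping condition gives
$$
\mathbb E|(X-X')\theta|^2\le2\delta^2|\theta|^2,\qquad \mathbb E|(X-X')w|^2\le2\delta^2|w|^2.
$$
Therefore
$$
|R(\theta)|\le C\,\mathbb E\big[(\sqrt d+|X\theta|+|X'\theta|)\,|(X-X')\theta|\big]\le C\delta|\theta|(\sqrt d+|\theta|),
$$
which proves (1).

For (2), first let $w\perp S$ be a unit vector, and write $f_i=f(\cdot,y_i)$. Then
$$
\begin{aligned}
w^\top\nabla^2R(\theta)w={}&\mathbb E\sum_if_i''(x_i^\top\theta)\big[(x_i^\top w)^2-(x_i'^\top w)^2\big]\\
&+\mathbb E\sum_i\big[f_i''(x_i^\top\theta)-f_i''(x_i'^\top\theta)\big](x_i'^\top w)^2 .
\end{aligned}
$$
In absolute value, the first term is at most $L\,\mathbb E\big[|(X-X')w|\,|(X+X')w|\big]\le C\delta$. Since $w\perp S$, each $x_i'^\top w$ is $\mathcal N(0,1/d)$. By Cauchy–Schwarz, the second term is at most
$$
L\,(2\delta^2|\theta|^2)^{1/2}(3n/d^2)^{1/2}\le C\delta|\theta|/\sqrt d.
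$$
For general $w$, split $w=P_Sw+P_S^\perp w$ and use $\|\nabla^2R\|\le C$ on the terms containing $P_Sw$. ∎

**Proof of Proposition 2.** In both cases $\Psi(\theta)=\mathbb E\,\Phi(X\theta)$, where the law of $X$ has KL divergence at most $2pd$ from $\gamma$ and $\mathbb E\|X\|^2\le C$. For $\Psi=G$, this holds because the law of $X^S$ has divergence $h(S)$.

Fix $\theta$, and apply Lemma 2 to this law with the subspaces $T=\operatorname{span}(\theta^*,\theta)$ and $\mathbb R^d$. Then $X\theta=X'\theta$ and $\mathbb E\|X-X'\|_F^2\le4p$. Let $A=\operatorname{diag}(f_i''(x_i^\top\theta))$, so that $\nabla^2\Psi(\theta)=\mathbb E[X^\top AX]$. We have
$$
\big\|\mathbb E[X^\top AX-X'^\top AX']\big\|_F\le L\,\mathbb E\big[(\|X\|+\|X'\|)\|X-X'\|_F\big]\le C\sqrt p.
$$
The matrix $X'P_T^\perp$ is Gaussian and independent of $(X'P_T,A)$. Thus
$$
\mathbb E[X'^\top AX']=\mathbb E[P_TX^\top AXP_T]+\chi(\theta)P_T^\perp,\qquad \chi(\theta)=\frac1d\,\mathbb E\sum_if_i''(x_i^\top\theta).
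$$
Since $\dim T\le2$, this is within $C$ of $\chi(\theta)I_d$ in Frobenius norm, which proves (3). The Lipschitz constant of $\chi$ is at most $L\sqrt n\,\mathbb E\|X\|/d\le C/\sqrt d$.

Now let $\theta\sim\mathcal N(\mu,vI_d)$. By (P), $d\operatorname{Var}\chi\le Cv$. The scalar $\chi_\Psi$ minimizes $t\mapsto\mathbb E\|\nabla^2\Psi-tI_d\|_F^2$. Comparing with $t=\mathbb E\chi$ gives
$$
\mathbb E\|\nabla^2\Psi-\chi_\Psi I_d\|_F^2\le C(p+v).
$$
A second application of (P) gives (4). ∎

## B Proof of the mean-field collapse

Let $S$ be given by Proposition 1. Let $\xi(\theta)\in\mathbb R^{k+1}$ list the coordinates of $P_S\theta$ in an orthonormal basis, followed by $|P_S^\perp\theta|$. Thus $|\xi|=|\theta|$, and $G=g(\xi)$. Write $[\cdot]$ for coordinatewise rounding to the nearest integer and $\mathsf H$ for Shannon entropy. Set $\bar k=6p/\delta^2\ge k+1$.

**Lemma 3.** *If $\theta\sim q$ and $\sigma=d+\mathbb E_q|\theta|^2$, then*
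$$
\mathsf H([\xi])\le C\sigma\,\frac{\bar k}{d}\log\Big(2+\frac d{\bar k}\Big),\qquad \mathsf H([\sqrt\delta\,\theta])\le C\sigma\,\delta\log(e/\delta).
$$

*Proof.* Let $Y$ be a random vector in $\mathbb R^m$. Compare the law of $[Y]$ with the law on $\mathbb Z^m$ proportional to $e^{-\lambda|z|^2}$. Since $|[Y]|\le2|Y|$, nonnegativity of KL divergence gives
$$
\mathsf H([Y])\le4\lambda\,\mathbb E|Y|^2+m\log\sum_{z\in\mathbb Z}e^{-\lambda z^2}.
$$
The sum is at most $1+\sqrt{\pi/\lambda}$, and at most $1+4e^{-\lambda}$ when $\lambda\ge1$. Take $\lambda=\bar k/d$ for the first claim and $\lambda=\log(e/\delta)$ for the second. ∎

**Lemma 4.** *If $q$ and $q'$ have the same mean and the same value of $\mathbb E|\theta|^2$, then*
$$
|\mathbb E_qG-\mathbb E_{q'}G|\le C\big(\operatorname{Var}_q\xi+\operatorname{Var}_{q'}\xi\big).
$$

*Proof.* Write $\xi=(u,\rho)$. The Hessian bound on $g$ gives $|\mathbb Eg(\xi)-g(\mathbb E\xi)|\le C\operatorname{Var}\xi$ under either law. The two laws share $\mathbb Eu$, and under each of them
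$$
(\mathbb E\rho)^2=\mathbb E|\theta|^2-|\mathbb Eu|^2-\operatorname{Var}\xi.
$$
Finally, $g$ is even in $\rho$, so $|\partial_\rho g|\le C\rho$ and $|g(u,\rho)-g(u,\rho')|\le C|\rho^2-\rho'^2|$ for $\rho,\rho'\ge0$. Combining these facts proves the claim. ∎

**Proof of Theorem 1.** Fix an admissible $\nu$ and a member $q$. We may assume $\mathrm{KL}(q\|\pi_0)<\infty$. Take $\delta=(p/d)^{1/4}$, so that $\bar k=6\delta^2d$, and define the label
$$
\tau=\big([\xi],[\sqrt\delta\,\theta]\big).
$$
Let $w_\tau$ be its probabilities under $q$. Let $q_\tau$ be the conditional law of $\theta$, and let $\tilde q_\tau$ be the product of the marginals of $q_\tau$. The mixture $\sum_\tau w_\tau\tilde q_\tau$ has the marginals of $q$.

We compare the three parts of $\bar{\mathcal L}$. First, because $\pi_0$ is a product,
$$
\sum_\tau w_\tau\mathrm{KL}(\tilde q_\tau\|\pi_0)\le\sum_\tau w_\tau\mathrm{KL}(q_\tau\|\pi_0)=\mathrm{KL}(q\|\pi_0)+\mathsf H(\tau).
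$$
Lemma 3 gives $\mathsf H(\tau)\le C\sigma\delta\log(e/\delta)$.

Second, $\xi$ lies in a unit cube under $q_\tau$, so its variance is at most $\bar k$. Under $\tilde q_\tau$, the coordinates of $\theta$ are independent and lie in intervals of length $\delta^{-1/2}$. Hence $\operatorname{Var}(P_S\theta)\le k/\delta$, and (CP) gives $\operatorname{Var}|P_S^\perp\theta|\le1/\delta$. By Lemma 4,
$$
|\mathbb E_{q_\tau}G-\mathbb E_{\tilde q_\tau}G|\le C\bar k/\delta\le C\delta d.
$$

Third, by (1), the expectation of $|R|$ is at most $C\delta\sigma$ under both $q$ and the mixture.

Adding the three bounds gives
$$
\bar{\mathcal L}(q)\le\sum_\tau w_\tau\bar{\mathcal L}(\tilde q_\tau)+C\sigma\delta\log(e/\delta),
$$
and $\delta\log(e/\delta)\le C(p/d)^{1/5}$. Apply Lemma 1, with $\Lambda_q$ the supremum of $\sum_\tau w_\tau\mathcal L(\tilde q_\tau)$ over mixtures of product measures having the marginals of $q$. Increasing $C$ lets us replace the supremum by one mixture. This proves (5).

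Under the sub-Gaussian assumption, $\mathcal L(\pi_0)\ge-Cd$ on $\mathcal G$. Members with $\mathcal L(q)<\mathcal L(\pi_0)$ satisfy (6) trivially. The others have $\mathrm{KL}(q\|\pi_0)\le Cd$, because $F\le0$. The entropy inequality then gives
$$
\mathbb E_q|\theta|^2\le K\big(\mathrm{KL}(q\|\pi_0)+d\log K\big)\le Cd,
$$
and (6) follows from (5). ∎

## C Proof of the exchange rate

By Lemma 1, for part (a) it suffices to fix an admissible $\nu$ and bound $\bar{\mathcal L}(q)-\max_{\mathcal Q_0}\bar{\mathcal L}$, since $\max_{\mathcal Q_0}\bar{\mathcal L}\le\mathbb E_\nu\mathcal L_0$.

### C.1 Upper bound for concave log-likelihoods

The measure $\bar\pi\propto e^{\bar F}\pi_0$ is 1-strongly log-concave. Let $\tilde q=\mathcal N(\mu,vI_d)$ maximize $\bar{\mathcal L}$ over $\mathcal Q_0$. Stationarity gives $\mathbb E_{\tilde q}\nabla\bar F=\mu$ and $1/v=1-\chi_{\bar F}\ge1$. Hence
$$
\nabla\log(\bar\pi/\tilde q)=\nabla\bar F-\mathbb E_{\tilde q}\nabla\bar F-\chi_{\bar F}\,(\theta-\mu).
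$$
By (LS) and (4), $\mathrm{KL}(\tilde q\|\bar\pi)\le Cp$. Therefore every $q$ satisfies
$$
\bar{\mathcal L}(q)\le\log\int e^{\bar F}d\pi_0=\bar{\mathcal L}(\tilde q)+\mathrm{KL}(\tilde q\|\bar\pi)\le\bar{\mathcal L}(\tilde q)+Cp.\qquad∎
$$

### C.2 Upper bound for general log-likelihoods

We have $\pi_0\in\mathcal Q_0$, $\bar{\mathcal L}(\pi_0)\ge-C_1d$ and $\bar{\mathcal L}(q)\le-\mathrm{KL}(q\|\pi_0)$. We may therefore assume $\mathrm{KL}(q\|\pi_0)\le C_1d$, which implies $\mathbb E_q|\theta|^2\le Cd$ by (T). We may also assume $p\le c_0d$ for any fixed $c_0>0$, since otherwise the claim is trivial. Below we first choose a small constant $\delta$, and then choose $c_0$ so that $k/d\le\delta$.

*Step 1: conditioning.* Let $\tau=[\xi]$. Then
$$
\bar{\mathcal L}(q)=\sum_\tau w_\tau\bar{\mathcal L}(q_\tau)+\mathsf H(\tau),\qquad \mathsf H(\tau)\le Cp\log(ed/p),
$$
by Lemma 3. It remains to prove $\bar{\mathcal L}(q_\tau)\le\max_{\mathcal Q_0}\bar{\mathcal L}+Cp$ for each $\tau$.

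Again we may assume $\mathrm{KL}(q_\tau\|\pi_0)\le C_1d$. On the support of $q_\tau$, the norm $|\theta|$ varies by at most $\sqrt{k+1}\le\sqrt{2d}$. Thus $|\theta|\le B\sqrt d$ there, for a constant $B$ that does not depend on $\delta$.

*Step 2: the Gaussian competitor.* Let $\tilde q=\mathcal N(\mu,vI_d)$ have the same mean and the same $\mathbb E|\theta|^2$ as $q_\tau$. Then $0<v\le B^2$. Since $\log(\tilde q/\pi_0)$ is an affine function of $(\theta,|\theta|^2)$,
$$
\mathrm{KL}(q_\tau\|\pi_0)=\mathrm{KL}(\tilde q\|\pi_0)+\mathrm{KL}(q_\tau\|\tilde q). \tag{8}
$$
Under both laws $\operatorname{Var}\xi\le C\bar k$, using (P) for $\tilde q$. Lemma 4 gives
$$
\mathbb E_{q_\tau}G-\mathbb E_{\tilde q}G\le C\bar k. \tag{9}
$$

*Step 3: the remainder.* Couple $\theta\sim q_\tau$ and $\tilde\theta\sim\tilde q$ optimally, and set $w=\theta-\tilde\theta$. By (T) and the variance bounds of Step 2,
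$$
\mathbb Ew=0,\qquad \mathbb E|w|^2\le2B^2\,\mathrm{KL}(q_\tau\|\tilde q),\qquad \mathbb E|P_Sw|^2\le C\bar k.
$$
Let $\chi_R=\chi_{\bar F}-\chi_G$, computed under $\tilde q$, and let $R_1=R-\chi_R|\theta|^2/2$. Summing (2) over an orthonormal basis adapted to $S$ gives $|\chi_R|\le C(\delta+k/d)\le C\delta$. Because the second moments match,
$$
\mathbb E[R(\theta)-R(\tilde\theta)]=\mathbb E[R_1(\theta)-R_1(\tilde\theta)].
$$

Expand $R_1$ around $\tilde\theta$. Using $\mathbb Ew=0$ and applying (4) to both $\bar F$ and $G$, we bound the first-order term by
$$
\mathbb E\langle\nabla R_1(\tilde\theta),w\rangle\le\big(Cp\,\mathbb E|w|^2\big)^{1/2}\le\frac{\mathbb E|w|^2}{4B^2}+Cp.
$$
If $|\tilde\theta|\le3B\sqrt d$, the whole segment from $\tilde\theta$ to $\theta$ lies in that ball, and (2) bounds the second-order remainder by $C\delta|w|^2+C|P_Sw||w|$. The opposite event has probability at most $e^{-d/2}$. It contributes at most $C$, because $\|\nabla^2R_1\|\le C$ and $\mathbb E|w|^4\le Cd^2$.

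The constants in this step do not depend on $\delta$. For small $\delta$, the expected remainder is therefore at most $\mathbb E|w|^2/(4B^2)+C\bar k$. Altogether,
$$
\mathbb E_{q_\tau}R-\mathbb E_{\tilde q}R\le\mathrm{KL}(q_\tau\|\tilde q)+C\bar k. \tag{10}
$$
Combining (8), (9) and (10) gives $\bar{\mathcal L}(q_\tau)\le\bar{\mathcal L}(\tilde q)+C\bar k$, and $\bar k\le Cp$. ∎

### C.3 The gain of low-rank Gaussians

Let $Y_i=x_ix_i^\top-|x_i|^2I_d/d$ and $\Gamma_{il}=\operatorname{tr}(Y_iY_l)$. We first show that $\Gamma\succeq I_n/2$ with probability $1-o(1)$.

The diagonal entries $|x_i|^4(1-1/d)$ tend to one uniformly in probability. The $Y_i$ are independent and centered, with covariance $2/d^2$ times the identity on traceless symmetric matrices. Hence $\mathbb E[\Gamma_{12}\Gamma_{23}\Gamma_{34}\Gamma_{41}]\le d^2(2/d^2)^4$. Also $\mathbb E\Gamma_{12}^4=O(d^{-4})$. Splitting closed walks of length four according to whether their indices are distinct, the off-diagonal part $\Gamma^\circ$ satisfies
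$$
\mathbb E\operatorname{tr}(\Gamma^\circ)^4=O(n^4d^{-6}+n^3d^{-4})=O(1/d).
$$
This proves the claim. We now work on $\mathcal G\cap\{\Gamma\succeq I_n/2\}$.

For symmetric $T\succ0$ and a standard Gaussian vector $\eta$,
$$
\mathcal L(\mathcal N(\mu,T^2))=\mathbb EF(\mu+T\eta)-\tfrac12\big(|\mu|^2+\|T\|_F^2-d\big)+\log\det T.
$$
Let $(\mu,bI_d)$ be the maximizer over $\mathcal Q_0$, and put
$$
H=\mathbb E\nabla^2F(\mu+b\eta)=\sum_ih_ix_ix_i^\top,\qquad h_i=\mathbb Ef_i''\big(x_i^\top(\mu+b\eta)\big).
$$
Stationarity gives $b^{-2}=1-\operatorname{tr}H/d$, so $c\le b\le1$. Comparison with $\pi_0$ gives $|\mu|^2\le Cd$. At this point the gradient in $\mu$ vanishes, and the gradient in $T$ is $bA$, where
$$
A=H-\frac{\operatorname{tr}H}{d}I_d=\sum_ih_iY_i.
$$

Since $|X\mu|^2\le Cn$, at least half of the indices have $|x_i^\top\mu|\le C$. For those indices $h_i\le-c$. Therefore
$$
\|A\|_F^2=h^\top\Gamma h\ge cd,\qquad \|A\|\le C,\qquad \operatorname{tr}A=0.
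$$
It follows that the negative eigenvalues of $A$ sum to at most $-c_1d$. The sum of the $j$ smallest eigenvalues is convex in $j$ and vanishes at $j=0$ and $j=d$. For $p\le d/2$, the matrix $U$ of the $p$ bottom eigenvectors thus satisfies $\operatorname{tr}(U^\top AU)\le-c_1p$.

Fix an $\epsilon\sqrt p$-net, in Frobenius norm, of the $d\times p$ matrices with orthonormal columns. It has at most $(3/\epsilon)^{dp}$ elements. For a small constant $\epsilon$, some element $\hat U$ has $\operatorname{tr}(\hat U^\top A\hat U)\le-c_1p/2$. Round $b$ and the entries of $\mu$ to multiples of $1/d$, giving $\hat b$ and $\hat\mu$, and set $\hat T=\hat bI_d-t\hat U\hat U^\top$.

The ELBO has Hessian bounded by $C$ in $(\mu,T)$ on $\{T\succeq(b/2)I_d\}$. Rounding has no first-order effect, because $\operatorname{tr}A=0$. For a small constant $t$ and large $d$,
$$
\mathcal L(\mathcal N(\hat\mu,\hat T^2))\ge\mathcal L_0+\tfrac12bc_1tp-C(t^2p+1/d)\ge\mathcal L_0+cp.
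$$
The precision $\hat T^{-2}$ is isotropic plus a positive semidefinite matrix of rank $p$. There are at most $e^{Cd(p+\log d)}$ possible triples $(\hat\mu,\hat b,\hat U)$. ∎

## D Proof for the frequentist uncertainty quantification error

**Proof of Theorem 3.** (a) The $W_2$ geodesic between two product measures consists of product measures. By (DC) and the optimality of $q^{\rm MF}$, every product measure $\tilde q$ satisfies
$$
\mathcal L(q^{\rm MF})-\mathcal L(\tilde q)\ge\frac{\kappa_0}2\sum_jW_2^2(\tilde q_j,q_j^{\rm MF}).
$$
Average this inequality over the mixture that Theorem 1 provides for $\hat q$. Let $\Delta=\sum_jW_2^2(\hat q_j,q_j^{\rm MF})$. Since $W_2^2$ is convex under mixing,
$$
\frac{\kappa_0}2\Delta\le o_P(d)+o(1)\big(d+\mathbb E_{\hat q}|\theta|^2\big).
$$
As $\mathbb E_{\hat q}|\theta|^2\le2\Delta+2\mathbb E_{q^{\rm MF}}|\theta|^2$, we conclude that $\Delta=o_P(d)$.

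(b) The smallest eigenvalue of $\Omega$ tends to $(\sqrt\alpha-1)^2$, and $q^{\rm MF}=\bigotimes_j\mathcal N(\hat\theta_j,1/\Omega_{jj})$. So part (a) applies.

Let $j$ be an independent uniform index. Since $\Omega_{jj}\to\alpha$, part (a) gives $W_2(\hat q_j,\mathcal N(\hat\theta_j,1/\alpha))\to0$ in probability. The interval endpoints are therefore $\hat\theta_j\pm z/\sqrt\alpha+o_P(1)$. Given $X$, the error $\hat\theta_j-\theta_j^*$ is centered Gaussian with variance $(\Omega^{-1})_{jj}$. This variance is distributed as $d/\chi^2_{n-d+1}$ and tends to $1/(\alpha-1)$. The coverage formula follows. ∎

## E Proof of the exact trade-off

**Proof of Theorem 4(a).** Define
$$
\ell(\Omega,\Sigma)=\tfrac12\big[\operatorname{tr}(\Omega\Sigma)-\log\det(\Omega\Sigma)-d\big].
$$
Gaussians maximize entropy for a given covariance. Hence $\mathrm{KL}(q\|\pi)\ge\ell(\Omega,\Sigma)$, with equality exactly when $q=\mathcal N(\hat\theta,\Sigma)$.

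Consider the Wishart law with $s$ degrees of freedom and scale $(s\Sigma)^{-1}$. With respect to $\det(\Omega)^{-(d+1)/2}d\Omega$, its density is
$$
k_s(\Omega\mid\Sigma)=c_s\,e^{-s\ell(\Omega,\Sigma)},\qquad c_s=\frac{(s/2e)^{sd/2}}{\Gamma_d(s/2)},
$$
where $\Gamma_d$ is the multivariate gamma function. This is an exponential family in $s$. Under it, $\ell$ has mean $(\log c_s)'=D(s)$ and variance $-D'(s)$. Integration by parts gives
$$
J(s)+sD(s)=\log(c_s/c_n)+nD(n).
$$

The marginal density of $\Omega$ is $k_n(\cdot\mid\Sigma_0)$, where $\Sigma_0=(d/n)I_d$. Therefore
$$
\iota(\Omega,\Sigma):=\log\frac{k_s(\Omega\mid\Sigma)}{k_n(\Omega\mid\Sigma_0)}=\log\frac{c_s}{c_n}-s\,\ell(\Omega,\Sigma)+n\,\ell(\Omega,\Sigma_0). \tag{11}
$$
We may assume that the left side of (7) is finite. Taking expectations in (11) gives
$$
\mathrm I(\Omega;\Sigma)+s\,\mathbb E\ell(\Omega,\Sigma)=J(s)+sD(s)+\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(\Omega\mid\Sigma)\,\big\|\,k_s(\cdot\mid\Sigma)\big). \tag{12}
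$$
This proves (7).

The likelihood of $\zeta_1,\dots,\zeta_p$ is proportional to $\det(\Omega)^{p/2}\exp(-\frac12\sum_k\zeta_k^\top\Omega\zeta_k)$. Multiplying it by $k_n(\Omega\mid\Sigma_0)$ shows that the conditional density of $\Omega$ given the draws is $k_s(\cdot\mid\Sigma_p)$. For this rule the last term of (12) vanishes and $\mathbb E\ell=D(s)$. Its information is thus $J(s)$.

Conversely, equality in (7) forces $q=\mathcal N(\hat\theta,\Sigma)$ and $\operatorname{Law}(\Omega\mid\Sigma)=k_s(\cdot\mid\Sigma)$. The law $\lambda$ of $\Sigma$ then satisfies
$$
\int k_s(\Omega\mid\Sigma)\,\lambda(d\Sigma)=k_n(\Omega\mid\Sigma_0).
$$
This determines the Laplace transform of the measure $\det(\Sigma)^{s/2}\lambda(d\Sigma)$ on the positive definite cone. It therefore determines $\lambda$, and with it the joint law of $(\Omega,\Sigma)$. ∎

**Proof of Theorem 4(b).** We use $\psi(x)=\log x+O(1/x)$ and $\psi'(x)=O(1/x)$. Uniformly for $t$ in compact subsets of $(1,\infty)$, they give $D(td)/d\to\varphi(t)$ and $D'(td)=O(1)$. Consequently, for $s=\lfloor ad\rfloor$,
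$$
\frac{J(s)}{d^2}\to-\int_\alpha^at\varphi'(t)\,dt=\beta.
$$
The lower bound now follows from (7) and $\mathrm I(\Omega;\Sigma)\le\beta d^2$.

For the upper bound we use random coding. Fix $a'\in(\alpha,a)$ and take $s=n+p=\lfloor a'd\rfloor$. Let $\mathcal A$ be the set of pairs $(\Omega,\Sigma)$ with
$$
\ell(\Omega,\Sigma)\le D(s)+\sqrt d,\qquad \iota(\Omega,\Sigma)\le J(s)+d^{3/2}.
$$
Under the law of $(\Omega,\Sigma_p)$, both losses in (11) have variance $O(1)$. Thus $r(\Omega):=\Pr((\Omega,\Sigma_p)\in\mathcal A\mid\Omega)$ tends to one in probability.

Draw $\lceil e^{J(s)+2d^{3/2}}\rceil$ independent matrices from the marginal law of $\Sigma_p$, independently of the data. The joint law of $(\Omega,\Sigma_p)$ has density $e^\iota$ with respect to the product of its marginals. So, given $\Omega$, each drawn matrix forms a pair in $\mathcal A$ with probability at least $r(\Omega)e^{-J(s)-d^{3/2}}$. The probability that none does is at most
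$$
\mathbb E\exp\big(-r(\Omega)e^{d^{3/2}}\big)\to0.
$$
Add $\Sigma_0$ to the list. Since $\mathbb E\ell(\Omega,\Sigma_0)^2=O(d^2)$, failures contribute $o(d)$ to the expected loss. Some deterministic list therefore has expected minimum loss at most $D(s)+o(d)$.

Pair these covariances with all means in $d^{-1}\mathbb Z^d$ of norm at most $d^2$. This adds $O(d\log d)$ to $\log|\mathcal Q|$, which stays below $\beta d^2$ for large $d$. It adds at most
$$
\mathbb E\Big[\|\Omega\|\big(d^{-1}+|\hat\theta|^2\mathbf 1\{|\hat\theta|>d^2\}\big)\Big]=o(1)
$$
to the error, because $\|\Omega\|$ and $|\hat\theta|/\sqrt d$ have bounded moments of each fixed order. Let $a'\uparrow a$. ∎

**Proof of Theorem 4(c).** Given $\Omega$, the entry $(\Sigma_p)_{jj}$ is distributed as $\big(d+(\Omega^{-1})_{jj}\chi_p^2\big)/(n+p)$. It therefore converges in probability to
$$
\frac1a\Big(1+\frac{a-\alpha}{\alpha-1}\Big)=\frac{1-1/a}{\alpha-1}.
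$$
Since $\hat\theta_j-\theta_j^*$ converges in law to $\mathcal N(0,1/(\alpha-1))$, the coverage formula follows. ∎
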